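# A short proof of the canonical form of some pseudoconvex products and ratios

Claude

*Autonomous unpublished manuscript*

**Summary.** Carosi and Martein characterized the pseudoconvexity of the product of a nonzero quadratic form and a nonconstant affine function, on the open halfspace where the affine factor is positive. They deduced the corresponding result for the ratio of such a form to the cube of the affine function. We prove both characterizations with one short argument, which starts from the definition of pseudoconvexity and needs no eigenvalues, second order conditions or change of variables. The argument applies whenever the affine factor carries a real exponent $r>0$ or $r<-2$.

**Keywords** Pseudoconvexity, Fractional Programming, Quadratic Forms.

**AMS Math. Subj. Class.** 26B25, 90C26, 90C32

## 1 Introduction

Pseudoconvexity is valuable in fractional programming because it makes every critical point a global minimum point. It is not preserved by products or quotients, so even elementary families of functions require a study of their own (see [2, 4] for general accounts).

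The main result of Carosi and Martein [5, Theorem 6] settles one such family. Let $A\neq 0$ be a symmetric matrix and let $a\ne0$. Then $\frac12x^TAx\,(a^Tx-a_0)$ is pseudoconvex on the halfspace $a^Tx>a_0$ exactly when $A$ is a multiple of $aa^T$ and $a_0\geq0$. Since the Charnes-Cooper transformation preserves pseudoconvexity, they also obtain a canonical form for the ratio of a quadratic form to the cube of an affine function [5, Theorem 7]. Their paper contains an independent result on sums as well, which we do not discuss.

The proof in [5], the only earlier one known to us, is organized around the eigenvalues of $A$. Indefinite matrices are excluded by means of three families of lines built from eigenvectors. A further theorem bounds the number of negative eigenvalues, and the negative and positive semidefinite cases are then handled separately. Sufficiency is checked through the Hessian.

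We replace this analysis with one observation. A pseudoconvex function which is positive at a point stays bounded away from zero along every line tangent to its level set at that point. The product, however, tends to zero where a line meets the boundary of the halfspace, and the ratio tends to zero along every ray leading away from the boundary. In both cases the tangent line must therefore be parallel to the boundary. This quickly forces $A$ to be a multiple of $aa^T$, and what remains is a question in one variable.

The closest ideas we know come from the theory of polynomials which are quasiconvex on the whole space. If such a polynomial is constant on a line, it is constant on every parallel line; see [3], [6, Lemma 5.2] and the short proof by Hong and Hu [7, Corollaries 2.2 and 2.3]. Lemma 1 below is a halfspace counterpart of this principle, and its first step parallels [7, Corollary 2.2]. In the same spirit, Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1, Proposition 4.6] show that a quasiconvex polynomial of odd degree depends on a single linear form. These results do not apply here as stated: for instance $s^2(s-1)$ is pseudoconvex for $s>1$ but is not quasiconvex on $\mathbb R$. Our proofs use none of them.

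## 2 Preliminaries and notation

The following data are fixed in what follows.

- $A$ is a nonzero real symmetric $n\times n$ matrix, and $q(x)=\frac12x^TAx$;
- $a\in\mathbb R^n$ is nonzero, $a_0\in\mathbb R$, and $\ell(x)=a^Tx-a_0$;
- $S=\{x\in\mathbb R^n:\ell(x)>0\}$;
- $a^\perp=\{v\in\mathbb R^n:a^Tv=0\}$.

This is the setting of [5], where $A\ne0$ is a standing assumption and $a\neq0$ is implicit in the domain being a halfspace.

**Definition 1.** *A differentiable function $f$ on an open convex set $C\subseteq\mathbb R^n$ is pseudoconvex if, for all $x,y\in C$,*

$$\nabla f(x)^T(y-x)\geq0\quad\Longrightarrow\quad f(y)\geq f(x).\tag{1}$$

Taking $y=x+td$ in (1), we see that for a pseudoconvex $f$ and $x\in C$,

$$\nabla f(x)^Td=0\quad\Longrightarrow\quad f(x+td)\geq f(x)\ \text{ for all } t\in\mathbb R \text{ with } x+td\in C.\tag{2}$$

In particular, every critical point of $f$ is a global minimum point.

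## 3 The canonical form

### 3.1 Pseudoconvexity of a quadratic form times a power of an affine function

To treat the product ($r=1$) and the ratio ($r=-3$) together, we study

$$f(x)=q(x)\,\ell(x)^r,\qquad x\in S,\qquad\text{where } r>0\ \text{ or }\ r<-2.\tag{3}$$

We begin with a necessary condition.

**Lemma 1.** *If the function $f$ in (3) is pseudoconvex on $S$, then $A=\lambda aa^T$ for some $\lambda\neq0$.*

*Proof.* Suppose that $Av\neq0$ for some $v\in a^\perp$. The nonempty open set $S$ contains a point $z$ with $z^TAv\neq0$. Replacing $v$ by $-v$ if necessary, we may assume $z^TAv>0$. The whole line $z+tv$ lies in $S$, and on it

$$\varphi(t)=f(z+tv)=\ell(z)^r\left(q(z)+t\,z^TAv+t^2q(v)\right).$$

We have $q(v)\geq0$, since otherwise $\varphi$ would have a strict maximum point, contrary to (2). Hence $\varphi(t)>0$ and $\varphi'(t)>0$ for large $t$. This gives a point $x\in S$ with

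$$f(x)>0\qquad\text{and}\qquad\nabla f(x)^Tv>0.$$

By the second inequality we can choose $k\in\mathbb R$ so that $d=a+kv$ satisfies $\nabla f(x)^Td=0$. Since $a^Td=\|a\|^2$, property (2) yields

$$q(x+td)\left(\ell(x)+t\|a\|^2\right)^r\ \geq\ f(x)\ >\ 0\qquad\text{for all } t>t_0=-\frac{\ell(x)}{\|a\|^2}.$$

But $q(x+td)$ is a polynomial in $t$ of degree at most two. So the left-hand side tends to $0$ as $t\downarrow t_0$ if $r>0$, and as $t\to+\infty$ if $r<-2$. This is a contradiction.

Thus $A$ vanishes on $a^\perp$, so each row of $A$ is a multiple of $a^T$; that is, $A=ua^T$ for some $u\in\mathbb R^n$. By symmetry $\|a\|^2u=Aa=A^Ta=(u^Ta)\,a$. Hence $u=\lambda a$, and $\lambda\neq0$ because $A\neq0$. ∎

The full characterization now requires only one derivative.

**Theorem 1.** *Let $A\ne0$, $a\neq0$, and let $r>0$ or $r<-2$. The function $f$ in (3) is pseudoconvex on $S$ if and only if*

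$$A=\lambda aa^T\ \text{ for some }\lambda\neq0\qquad\text{and}\qquad a_0\geq0.$$

*Proof.* By Lemma 1 we may assume $A=\lambda aa^T$ with $\lambda\ne0$, and we must show that $f$ is then pseudoconvex exactly when $a_0\geq0$. We have $f(x)=\psi(a^Tx)$ and $\nabla f(x)=\psi'(a^Tx)\,a$, where $s=a^Tx$ ranges over $(a_0,+\infty)$ and

$$\psi(s)=\frac\lambda2\,s^2(s-a_0)^r,\qquad \psi'(s)=\frac{\lambda(r+2)}{2}\,(s-a_0)^{r-1}\,s\,(s-\theta a_0),\qquad\theta=\frac2{r+2}.$$

The assumption on $r$ gives $\theta<1$, and clearly $\theta\neq0$.

If $a_0<0$, both $0$ and $\theta a_0$ lie in $(a_0,+\infty)$. So $f$ has two critical points with different values, namely $\psi(0)=0$ and $\psi(\theta a_0)\neq0$. They cannot both be global minimum points, so $f$ is not pseudoconvex.

If $a_0\geq0$, neither $0$ nor $\theta a_0$ lies in $(a_0,+\infty)$, so $\psi'$ is everywhere positive or everywhere negative there. For $x,y\in S$, the mean value theorem gives $\xi>a_0$ such that

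$$f(y)-f(x)=\psi'(\xi)\,a^T(y-x).$$

This number has the same sign as $\nabla f(x)^T(y-x)=\psi'(a^Tx)\,a^T(y-x)$, and (1) follows. ∎

*Remark 1.* The condition in Theorem 1 does not involve the sign of $\lambda$. Hence, if the function $f$ in (3) is pseudoconvex, so is $-f$; that is, $f$ is pseudolinear. For $r=1$ this is [5, Remark 1].

### 3.2 Pseudoconvexity of the product and of the ratio with a cubic denominator

The two theorems of Carosi and Martein are special cases of Theorem 1.

**Corollary 1** ([5, Theorem 6]). *Let $A\neq0$ be symmetric and let $a\neq0$. The function $f(x)=\frac12x^TAx\,(a^Tx-a_0)$ is pseudoconvex on $\{x:a^Tx-a_0>0\}$ if and only if*

$$f(x)=\frac12\lambda\,(a^Tx)^2\,(a^Tx-a_0)\qquad\text{with }\lambda\ne0\text{ and }a_0\geq0.$$

*Proof.* Take $r=1$ in Theorem 1. ∎

**Corollary 2** ([5, Theorem 7]). *Let $A\neq0$ be symmetric, let $b\in\mathbb R^n$ be nonzero and let $b_0\in\mathbb R$. The function $h(x)=\frac12\,x^TAx/(b^Tx+b_0)^3$ is pseudoconvex on $\{x:b^Tx+b_0>0\}$ if and only if*

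$$h(x)=\frac12\,\frac{\mu\,(b^Tx)^2}{(b^Tx+b_0)^3}\qquad\text{with }\mu\neq0\text{ and }b_0\leq0.$$

*Proof.* Take $r=-3$, $a=b$ and $a_0=-b_0$ in Theorem 1. ∎

In [5] the Charnes-Cooper transformation requires $b_0\neq0$, so the last condition appears there as $b_0<0$. The direct argument covers $b_0=0$ as well.
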